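# Quadratic communication lower bounds for linear systems and the split equality feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split equality feasibility problem when each operator, with its constraint set, is known to only one of two parties. The common range space has dimension $n$, and the operators and some solution have norm at most one. For large $n$ and small $\varepsilon$, we prove that every randomized protocol finding an $\varepsilon$-solution exchanges $\Omega(n\min\{n,1/\varepsilon\})$ bits. Local computation and the number of rounds are unrestricted. An inertial projection algorithm with quantized messages uses $O(n/\varepsilon)$ bits, so the complexity is $\Theta(n/\varepsilon)$ all the way down to $\varepsilon=1/n$. The lower bound comes from a theorem on linear systems. For large $n$ and $\kappa$, solving a real $n\times n$ system with condition number at most $\kappa$ to constant accuracy takes $\Omega(n\min\{n,\kappa\})$ bits when each party holds half of the equations. Thus condition number $n$ already forces $\Omega(n^2)$ bits. The main tool is a moment inequality on the unitary group.

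**Keywords:** Split equality feasibility problem, communication complexity, linear system, condition number, inertial algorithm.

**2020 MSC:** 68Q11, 65F10, 90C25.

## 1. Introduction

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:H_1\to\mathbb R^n$ and $B:H_2\to\mathbb R^n$ be bounded linear operators. The split equality feasibility problem (SEFP) of Moudafi [19] asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By.\tag{1.1}$$

Byrne and Moudafi [5] solved it by simultaneous projected gradient steps. To speed these up, Li, Kao and Che [17] considered the iteration

$$\begin{cases}u^k=x^k+\theta_k(x^k-x^{k-1}),\qquad v^k=y^k+\theta_k(y^k-y^{k-1}),\\ x^{k+1}=P_{C_k}\big(u^k-\gamma_kA^*(Au^k-Bv^k)\big),\\ y^{k+1}=P_{Q_k}\big(v^k+\gamma_kB^*(Au^k-Bv^k)\big),\end{cases}\tag{1.2}$$

with half-spaces $C_k\supset C$ and $Q_k\supset Q$, and proved its weak convergence.

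The two halves of (1.2) interact only through $Au^k$, $Bv^k$ and a few scalars. This matters in the applications to domain decomposition and games, where one party, Alice, knows $(A,C)$ and another, Bob, knows $(B,Q)$. Each party can solve arbitrary local subproblems and can encode messages in any way. We ask how far such methods can be accelerated: how many bits must be exchanged to solve (1.1) to accuracy $\varepsilon$?

The question is already open-ended for affine sets, where it concerns a linear system whose equations are divided between the parties. The closest earlier results are as follows.

- Tsitsiklis and Luo [20] proved an $\Omega(n\log(1/\varepsilon))$ bound for minimizing a sum of two convex functions. For well-conditioned least squares, Ghadiri et al. [11] obtained bounds that are also essentially linear in $n$ per machine.
- Arjevani and Shamir [2] showed that accelerated rates are optimal under a structural assumption on the points that the machines compute. They removed the assumption for a single round and asked for assumption-free bounds with many rounds.
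- Dagan, Kur and Shamir [8] proved an $\Omega(n^2)$ bound for approximate null vectors, for one-way protocols.
- Quadratic bounds with unrestricted interaction are known over finite fields [18] and for exact solutions of integer systems [21]. They do not control the condition number.
- Bounds in terms of the condition number are known when the matrix is accessible only through matrix-vector products [4, 9]. They do not apply to parties that know their equations in full.

We prove that a system with condition number $\kappa$ requires $\Omega(n\min\{n,\kappa\})$ bits at constant accuracy, once $n$ and $\kappa$ exceed an absolute constant (Theorem 3.3). This is tight for $\kappa\le n$. We know of no earlier quadratic bound for approximately solving polynomially conditioned real systems with unrestricted interaction. For normalized instances of (1.1), with $n$ large and $\varepsilon$ small, we deduce that the complexity is $\Theta(n/\varepsilon)$ when $\varepsilon\ge1/n$. When $\varepsilon<1/n$, it lies between $\Omega(n^2)$ and $O(n^2\log^2(1/\varepsilon))$ (Theorem 3.8). No high-dimensionality assumption is needed.

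The idea of the proof is as follows. The parties hold $d\times d$ unitary matrices $U$ and $V$. Weighting Haar measure by $|\det(I-e^{i\varphi}V^*U)|^2$ repels the eigenvalues of $V^*U$ from $e^{-i\varphi}$. The norm of the solution of a system with condition number $O(d)$ detects this, and its expectation, as a function of $\varphi$, has substantial frequencies near $d/2$. We show that a protocol with $o(d^2)$ bits cannot produce these frequencies.

Several ingredients have precedents. Testing a signed measure against large rectangles is the smooth rectangle method [6, 14]. Moment inequalities have been used to control Fourier coefficients of large sets on spheres [15] and compact groups [10]. The conditioning in Lemma 3.7 is that of [3]. The new ingredients are Lemmas 3.5 and 3.6.

Section 2 fixes the model and recalls standard facts. Section 3 contains the algorithm and the lower bounds. Section 4 gives two applications.

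## 2. Preliminaries

We write $\|\cdot\|$ for Hilbert space norms and operator norms, and $\|\cdot\|_2$ for the Frobenius norm. Constants in $O$, $\Omega$ and $\Theta$ are absolute. Integrals over the unitary group $\mathrm U(p)$ use Haar probability measure, and integrals over an angle use $d\varphi/2\pi$.

**Definition 2.1.** In a deterministic *protocol*, the parties send bits. The bits sent so far determine who speaks next. Each bit, and each party's output, is a measurable function of that party's input and the earlier bits. The *cost* is the maximum number of bits sent. A randomized protocol may also use shared random bits, and it must succeed with probability at least $2/3$ on every admissible input.

In a deterministic protocol, the inputs producing a transcript $\tau$ form a product set $S_\tau\times S'_\tau$. These sets partition the input space.

**Definition 2.2.**

(a) An instance of (1.1) is admissible if $\|A\|,\|B\|\le1$ and some solution has $\|x^*\|,\|y^*\|\le1$. We denote by $\mathsf S(n,\varepsilon)$ the least cost of a randomized protocol in which Alice outputs $x$ and Bob outputs $y$ with
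$$\operatorname{dist}(x,C)\le\varepsilon,\qquad\operatorname{dist}(y,Q)\le\varepsilon,\qquad\|Ax-By\|\le\varepsilon.$$

(b) A real $n\times n$ system $Mz=b$ is admissible if $\|M\|\le1$, $\|M^{-1}\|\le\kappa$, and its solution has $\|z^*\|\le1$. Alice holds the first $\lfloor n/2\rfloor$ equations $M_1z=b_1$, and Bob holds the others, $M_2z=b_2$. We denote by $\mathsf L(n,\kappa)$ the least cost of a randomized protocol in which Alice outputs a point within $1/4$ of $z^*$.

The irreducible unitary representations $\pi_\lambda$ of $\mathrm U(p)$ are indexed by nonincreasing vectors $\lambda\in\mathbb Z^p$. Let $\mathcal W_p$ consist of those $\lambda$ with entries in $\{-1,0,1\}$. We call $\operatorname{ch}\lambda=\lambda_1+\dots+\lambda_p$ the *charge* of $\lambda$.

**Lemma 2.3** ([12]).

(a) For $\lambda\in\mathcal W_p$, every weight of $\pi_\lambda$ has entries in $\{-1,0,1\}$ with sum $\operatorname{ch}\lambda$. The multiset of weights is invariant under permutations of the coordinates.

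(b) The restriction of $\pi_\lambda$ to $\mathrm U(p-1)$ is the sum, without multiplicities, of the $\pi_{\lambda'}$ with $\lambda_1\ge\lambda'_1\ge\lambda_2\ge\dots\ge\lambda'_{p-1}\ge\lambda_p$. We write $\lambda'\prec\lambda$. On this component, $\operatorname{diag}(I,e^{it})$ acts as the scalar $e^{it(\operatorname{ch}\lambda-\operatorname{ch}\lambda')}$.

(c) The representation $\wedge^j\mathbb C^p\otimes\overline{\wedge^k\mathbb C^p}$ is a sum, without multiplicities, of representations $\pi_\lambda$ with $\lambda\in\mathcal W_p$ and $\operatorname{ch}\lambda=j-k$. Every $\lambda\in\mathcal W_p$ occurs for some $j,k$.

If $\lambda\in\mathcal W_p$ and $\lambda'\prec\lambda$, then $\lambda'$ has either the same number of entries $1$ as $\lambda$ or one fewer, and likewise for the entries $-1$. Hence $\lambda'\in\mathcal W_{p-1}$, the charges differ by at most one, and each $\lambda'$ arises from at most four $\lambda\in\mathcal W_p$.

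**Lemma 2.4** ([16]). If $p\ge2$ and $f$ is $L$-Lipschitz on the unit sphere of $\mathbb C^p$, then, under the uniform measure, $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{s^2L^2/(2p)}$ for all real $s$.

**Lemma 2.5** ([1, Section 4.2]). Let $f_1,\dots,f_d$ be linearly independent continuous functions on the circle, and let $\mathcal K$ be the kernel of the orthogonal projection onto their span. Suppose $(\theta_1,\dots,\theta_d)$ has density proportional to $|\det(f_j(\theta_k))|^2$. Then, for continuous $P\ge0$,
$$\mathbb E\sum_jP(\theta_j)=\int P(\theta)\mathcal K(\theta,\theta),\qquad\operatorname{Var}\sum_jP(\theta_j)\le\mathbb E\sum_jP(\theta_j)^2.$$

## 3. Main results

We begin with an algorithm. It is the primal-dual method of Chambolle and Pock [7], combined with differential coding in the spirit of [20]. Its inertial step acts on the running sums that the parties share.

**Algorithm 3.1.**

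*Initialization:* Choose $N\ge1$. Put $h=(nN)^{-1/2}$, $x^0=0$ and $y^0=0$.

*Iterative step:* For $k=0,\dots,N-1$, let $\hat s_A^k$ and $\hat s_B^k$ be nearest points of $h\mathbb Z^n$ to
$$s_A^k=Ax^k+\sum_{i=1}^kAx^i,\qquad s_B^k=By^k+\sum_{i=1}^kBy^i.$$
For $k\ge1$, Alice sends the integer vector $(\hat s_A^k-2\hat s_A^{k-1}+\hat s_A^{k-2})/h$, where $\hat s_A^{-1}=0$, and Bob does likewise. An integer $j$ is written in unary with $|j|+2$ bits. Both parties now know $p^k=\hat s_A^k-\hat s_B^k$, and they compute
$$x^{k+1}=P_C\big(x^k-\tfrac18A^*p^k\big),\qquad y^{k+1}=P_Q\big(y^k+\tfrac18B^*p^k\big).$$

*Output:* $\bar x=\frac1N\sum_{k=1}^Nx^k$ and $\bar y=\frac1N\sum_{k=1}^Ny^k$.

**Theorem 3.2.** On an admissible instance, Algorithm 3.1 sends at most $22nN$ bits and returns $\bar x\in C$ and $\bar y\in Q$ with $\|A\bar x-B\bar y\|\le5/N$.

*Proof.* Put $z^k=(x^k,y^k)$, $z^*=(x^*,y^*)$, $r^k=Ax^k-By^k$ and $\mu^k=\sum_{i=1}^kr^i$. Then $p^k=\mu^k+r^k+e^k$ with $\|e^k\|^2\le nh^2=1/N$. The projection inequality gives
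$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\|z^{k+1}-z^k\|^2-\tfrac14\langle p^k,r^{k+1}\rangle.$$
Moreover,
$$2\langle\mu^k+r^k,r^{k+1}\rangle=\|\mu^{k+1}\|^2-\|\mu^k\|^2+\|r^k\|^2-\|r^{k+1}-r^k\|^2,$$
$$2|\langle e^k,r^{k+1}\rangle|\le2\|e^k\|^2+\|r^k\|^2+\|r^{k+1}-r^k\|^2,$$
and $\|r^{k+1}-r^k\|^2\le2\|z^{k+1}-z^k\|^2$. Combining these relations and summing over $k$ yields
$$\tfrac18\|\mu^N\|^2+\tfrac12\sum_{k<N}\|z^{k+1}-z^k\|^2\le\|z^*\|^2+\tfrac14\le\tfrac94.$$
Since $A\bar x-B\bar y=\mu^N/N$, the residual bound follows.

With $x^{-1}=0$, the second difference of $s_A^k$ equals $2A(x^k-x^{k-1})-A(x^{k-1}-x^{k-2})$. By the Cauchy–Schwarz inequality, the norms of these vectors sum to at most $3\sqrt{9N/2}$. Rounding adds at most $2$ to each transmitted integer. So Alice sends at most $(\sqrt n/h)\cdot3\sqrt{9N/2}+4nN\le11nN$ bits, and so does Bob. ∎

The residual and bit bounds remain valid with the half-spaces of (1.2) in place of $C$ and $Q$, although the output then need not lie in $C\times Q$.

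Our main theorem is the following.

**Theorem 3.3.** There are absolute constants $\alpha>0$ and $n_0$ such that
$$\mathsf L(n,\kappa)\ge\alpha\,n\min\{n,\kappa\}\qquad\text{for all }n,\kappa\ge n_0.$$
Also $\mathsf L(n,\kappa)=O(n\kappa)$ for $\kappa\ge1$. Hence $\mathsf L(n,\kappa)=\Theta(n\kappa)$ for $n_0\le\kappa\le n$.

The proof uses four lemmas. We make no attempt to optimize their constants.

Let $\mathcal E_p$ be the space of functions on $\mathrm U(p)$ of the form
$$F(U)=\sum_{\lambda\in\mathcal W_p}\operatorname{tr}\big(Z_\lambda^*\pi_\lambda(U)\big),\qquad\text{and put}\qquad\nu(F)=\Big(\sum_\lambda\|Z_\lambda\|_2^2\Big)^{1/2}.$$
The matrices $Z_\lambda$ are determined by $F$, and the norm $\nu$ is invariant under translations. The *charges of $F$* are the numbers $\operatorname{ch}\lambda$ with $Z_\lambda\ne0$. For $R\in\mathrm U(p)$, define a function on $\mathrm U(p-1)$ by
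$$F_R(U')=F\big(R\operatorname{diag}(U',1)\big).$$

**Lemma 3.4.** Let $p\ge2$ and $F\in\mathcal E_p$.

(a) $\sup|F|\le2^p\nu(F)$.

(b) $F_R\in\mathcal E_{p-1}$, and each charge of $F_R$ is within one of a charge of $F$.

(c) $\nu(F_R)$ depends only on the last column of $R$, and it is a $4\nu(F)$-Lipschitz function of that column.

(d) For Haar distributed $R$, we have $\mathbb E\,\nu(F_R)^2\le\nu(F)^2$. If all charges of $F$ have absolute value in $[p/8,7p/8]$, then $\mathbb E\,\nu(F_R)^2\le\frac{15}{16}\nu(F)^2$.

*Proof.* (a) We have $\|\pi_\lambda(U)\|_2^2=\dim\pi_\lambda$. By Lemma 2.3(c), these dimensions sum to at most $\sum_{j,k}\binom pj\binom pk=4^p$. Apply the Cauchy–Schwarz inequality.

(b) Let $E_{\lambda\lambda'}$ be an isometric embedding of $\pi_{\lambda'}$ into the restriction of $\pi_\lambda$. The coefficients of $F_R$ are
$$Z'_{\lambda'}=\sum_{\lambda\succ\lambda'}E_{\lambda\lambda'}^*\,\pi_\lambda(R)^*Z_\lambda\,E_{\lambda\lambda'}.\tag{3.1}$$
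This proves (b).

(c) Two unitary matrices with the same last column differ by a right factor in $\mathrm U(p-1)$. This factor only translates $F_R$, so it does not change $\nu(F_R)$.

Each sum in (3.1) has at most four terms, and for fixed $\lambda$ the ranges of the $E_{\lambda\lambda'}$ are orthogonal. Hence, for $G\in\mathrm U(p)$,
$$\nu(F_{GR}-F_R)\le2\,\nu(F)\max_{\lambda\in\mathcal W_p}\|\pi_\lambda(G)-I\|.$$
Given unit vectors $\xi$ and $\xi'$, choose $G$ with $G\xi=\xi'$ that acts as an element of $\mathrm{SU}(2)$ on a complex plane containing them and as the identity on its complement. Its eigenvalues on that plane are $e^{\pm i\vartheta}$, and $|e^{i\vartheta}-1|=\|\xi-\xi'\|$. By Lemma 2.3(a), the eigenvalues of $\pi_\lambda(G)$ have the form $e^{ij\vartheta}$ with $|j|\le2$. Thus $\|\pi_\lambda(G)-I\|\le2\|\xi-\xi'\|$, which proves (c).

(d) By Schur orthogonality, the terms in (3.1) with different $\lambda$ are orthogonal in expectation. Also, the mean of $\pi_\lambda(R)E_{\lambda\lambda'}E_{\lambda\lambda'}^*\pi_\lambda(R)^*$ is $(\dim\pi_{\lambda'}/\dim\pi_\lambda)I$. Therefore
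$$\mathbb E\,\nu(F_R)^2=\sum_\lambda\sum_{\lambda'\prec\lambda}\frac{\dim\pi_{\lambda'}}{\dim\pi_\lambda}\|Z_\lambda E_{\lambda\lambda'}\|_2^2\le\sum_\lambda\Big(\max_{\lambda'\prec\lambda}\frac{\dim\pi_{\lambda'}}{\dim\pi_\lambda}\Big)\|Z_\lambda\|_2^2.$$
The maximum is always at most $1$.

Suppose that $m=\operatorname{ch}\lambda\in[p/8,7p/8]$. Every weight has between $m$ and $(p+m)/2$ entries equal to $1$. By permutation symmetry, the weight spaces whose last entry is $1$ make up a fraction between $1/8$ and $15/16$ of the dimension. By Lemma 2.3(b), each component $\pi_{\lambda'}$ lies either in their sum or in its orthogonal complement. So the maximum is at most $15/16$. For negative charges, use the entry $-1$ instead. ∎

From now on, $d\ge2^{31}$ is a multiple of $4$, and
$$K=2^{-29}d^2,\qquad\rho=1-1/d.$$
We call $\lambda\in\mathcal W_d$ *middle* if $d/4\le|\operatorname{ch}\lambda|\le3d/4$. The next lemma bounds moments of order proportional to $d$, which is the source of the quadratic lower bound.

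**Lemma 3.5.** If $F\in\mathcal E_d$ involves only middle $\lambda$, then, for $s=2^{-17}d$,
$$\Big(\int|F|^s\Big)^{1/s}\le e^{-2^{-11}d}\,\nu(F).$$

*Proof.* Put $p_0=\lceil2^{-11}d\rceil$. Define $F_0=F$ and $F_{t+1}=(F_t)_{R_t}$ for $t<d-p_0$, where the $R_t$ are independent Haar elements of $\mathrm U(d-t)$. Evaluate $F_{d-p_0}$ at an independent Haar element of $\mathrm U(p_0)$. The resulting value has the same law as $F(U)$ for Haar distributed $U$. By Lemma 3.4(a),
$$\int|F|^s\le2^{p_0s}\,\mathbb E\,\nu(F_{d-p_0})^s.\tag{3.2}$$

Fix $t$, put $p=d-t$, and condition on $F_t\neq0$. By Lemma 3.4, the ratio $\zeta=\nu(F_{t+1})/\nu(F_t)$ is a $4$-Lipschitz function on the unit sphere of $\mathbb C^p$, with mean at most $1$.

If $t\le d/16$, the charges of $F_t$ have absolute value in $[3d/16,13d/16]\subset[p/8,7p/8]$. The mean of $\zeta$ is then at most $\sqrt{15/16}\le1-1/32$.

Using $\zeta^s\le e^{s(\zeta-1)}$ and Lemma 2.4, we obtain
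$$\mathbb E\big[\nu(F_{t+1})^s\mid F_t\big]\le\nu(F_t)^s\exp\Big(-\frac s{32}\mathbf 1_{\{t\le d/16\}}+\frac{8s^2}p\Big).$$
This also holds when $F_t=0$.

Now $\sum_{p=p_0+1}^d1/p\le\ln2^{11}<8$ and $2^{p_0}\le e^{2^{-10}d}$. Iterating the last inequality and using (3.2) gives
$$\int|F|^s\le\nu(F)^s\exp\big(2^{-10}ds-2^{-9}ds+64s^2\big)=\nu(F)^se^{-2^{-11}ds}.\qquad∎$$

Fix a unit vector $e\in\mathbb C^d$, and for $W\in\mathrm U(d)$ put
$$X(W)=(1-\rho^2)\,\|(I-\rho W)^{-1}e\|^2.$$
We next construct a function that correlates with $X$ but is almost orthogonal to every product function that is not too concentrated.

**Lemma 3.6.** There are continuous real functions $w$ and $\Psi$ on $\mathrm U(d)$ with the following properties.

(a) $|\Psi|\le w\le4^d$ and $\int w=1$.

(b) $\int wX\le2$, $\int wX^2\le16$, and $\int\Psi X\le-1/64$.

(c) Suppose that $0\le f\le e^Km$, $\int f\le m$, $0\le g\le e^Km'$ and $\int g\le m'$. Then
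$$\Big|\iint f(U)g(V)\Psi(V^*U)\Big|\le e^{-2^{-11}d}\,mm'.$$

*Proof.* Put
$$w_\varphi(W)=\frac{|\det(I-e^{i\varphi}W)|^2}{d+1}=\frac1{d+1}\sum_{j,k=0}^d(-e^{i\varphi})^{j-k}\operatorname{tr}(\wedge^jW)\,\overline{\operatorname{tr}(\wedge^kW)}.\tag{3.3}$$
Orthonormality of characters gives $\int w_\varphi=1$. Let
$$\Phi(\varphi)=\sum_{|j|<d/4}\Big(1-\frac{4|j|}d\Big)e^{ij\varphi}$$
be the Fejér kernel, which is nonnegative with integral one. Integrating over $\varphi$, define
$$w=\int\Phi(\varphi)\,w_\varphi,\qquad\Psi=\int\Phi(\varphi)\cos(d\varphi/2)\,w_\varphi.$$
Property (a) is immediate.

(b) Let $W$ have density $w_\varphi$, and let $e^{i\theta_1},\dots,e^{i\theta_d}$ be its eigenvalues. By Weyl's integration formula, Lemma 2.5 applies to the functions $z^j(1-e^{i\varphi}z)$, where $0\le j<d$ and $z=e^{i\theta}$. They span the polynomials of degree at most $d$ that vanish at $e^{-i\varphi}$. Consequently,
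$$\mathcal K(\theta,\theta)=d+1-\frac1{d+1}\Big|\sum_{j=0}^de^{ij(\theta+\varphi)}\Big|^2=d+1-\sum_{|k|\le d}\Big(1-\frac{|k|}{d+1}\Big)e^{ik(\theta+\varphi)}.$$

Let $P(\theta)=(1-\rho^2)/|1-\rho e^{i\theta}|^2$ be the Poisson kernel. It has Fourier coefficients $\rho^{|k|}$ and satisfies $0<P\le2d$. The law of $W$ is invariant under conjugation. Hence $X=\sum_j\omega_jP(\theta_j)$, where $(\omega_j)$ is uniform on the simplex and independent of the eigenvalues. Since $\mathbb E\omega_j=1/d$,
$$\int w_\varphi X=\frac1d\Big[d+1-\sum_{|k|\le d}\rho^{|k|}\Big(1-\frac{|k|}{d+1}\Big)e^{ik\varphi}\Big].\tag{3.4}$$
As $\mathcal K(\theta,\theta)\le d+1$, this is at most $2$. Since $\mathbb E\omega_j\omega_k\le2/d^2$, Lemma 2.5 also gives
$$\int w_\varphi X^2\le\frac2{d^2}\big((d+1)^2+2d(d+1)\big)\le16.$$
Averaging against $\Phi$ proves the first two bounds. Finally, (3.4) yields
$$\int\Psi X=-\frac1d\sum_{|j|<d/4}\Big(1-\frac{4|j|}d\Big)\rho^{d/2+j}\Big(1-\frac{d/2+j}{d+1}\Big).$$
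The first factors sum to $d/4$, and each of the other two factors is at least $1/4$. This proves the third bound.

(c) The frequencies of $\Phi(\varphi)\cos(d\varphi/2)$ have absolute value between $d/4$ and $3d/4$, and its Fourier coefficients have modulus at most one. For a given difference $j-k$, there are at most $d+1$ pairs $(j,k)$ in (3.3). By Lemma 2.3(c),
$$\Psi=\sum_{\lambda\text{ middle}}c_\lambda\operatorname{tr}\pi_\lambda,\qquad|c_\lambda|\le1.$$

Put $\hat f(\lambda)=\int f\pi_\lambda$. For $F$ as in Lemma 3.5, Hölder's inequality gives
$$\Big|\int fF\Big|\le\Big(\int f\Big)^{1-1/s}(\sup f)^{1/s}\Big(\int|F|^s\Big)^{1/s}\le m\,e^{K/s-2^{-11}d}\,\nu(F)=m\,e^{-2^{-12}d}\,\nu(F).$$
By duality, $\sum_{\lambda\text{ middle}}\|\hat f(\lambda)\|_2^2\le m^2e^{-2^{-11}d}$. The same holds for $g$ with $m'$. The integral in (c) equals $\sum_\lambda c_\lambda\operatorname{tr}(\hat g(\lambda)^*\hat f(\lambda))$, so the Cauchy–Schwarz inequality completes the proof. ∎

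To reach dimensions larger than $d$, we use independent blocks. Let $(U_i,V_i)$, $1\le i\le\ell$, be independent pairs with density $w(V_i^*U_i)$ on $\mathrm U(d)^2$. Each marginal is Haar measure. Put
$$\sigma_i=(\Psi/w)(V_i^*U_i)\in[-1,1].$$
Alice receives $\mathbf U=(U_i)$ and Bob receives $\mathbf V=(V_i)$.

**Lemma 3.7.** Suppose that a deterministic protocol has cost $T$ and that Alice outputs $h_1,\dots,h_\ell\in[0,1]$. Then
$$\frac1\ell\sum_{i=1}^\ell|\mathbb E\,\sigma_ih_i|\le e^{-2^{-11}d}+\frac{4(T/\ell+1)}K.$$

*Proof.* Fix $i$ and condition on $\mathcal R=(U_{<i},V_{>i})$. Given $\mathcal R$, the three objects $(U_i,V_i)$, $U_{>i}$ and $V_{<i}$ are independent. For each transcript $\tau$, integrate out the last two to define
$$f_\tau(U_i)=\mathbb P(\mathbf U\in S_\tau\mid\mathcal R,U_i),\qquad g_\tau(V_i)=\mathbb P(\mathbf V\in S'_\tau\mid\mathcal R,V_i).$$
Then $\sum_\tau f_\tau(U)g_\tau(V)=1$ for all $U,V$. The Haar integrals $m_\tau=\int f_\tau$ and $m'_\tau=\int g_\tau$ therefore satisfy $\sum_\tau m_\tau m'_\tau=1$.

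Call block $i$ *light* if the actual transcript $\tau$ satisfies
$$f_\tau(U_i)\le e^Km_\tau\qquad\text{and}\qquad g_\tau(V_i)\le e^Km'_\tau.$$
Writing $h_i(\mathbf U,\tau)$ for Alice's output, put
$$\tilde f_\tau(U_i)=\mathbb E\big[h_i(\mathbf U,\tau)\mathbf 1_{S_\tau}(\mathbf U)\mid\mathcal R,U_i\big]\,\mathbf 1_{\{f_\tau(U_i)\le e^Km_\tau\}},\qquad\tilde g_\tau=g_\tau\mathbf 1_{\{g_\tau\le e^Km'_\tau\}}.$$
Since $0\le\tilde f_\tau\le f_\tau$, Lemma 3.6(c) applies and gives
$$\big|\mathbb E[\sigma_ih_i\mathbf 1_{\rm light}\mid\mathcal R]\big|=\Big|\sum_\tau\iint\tilde f_\tau(U)\tilde g_\tau(V)\Psi(V^*U)\Big|\le e^{-2^{-11}d}.\tag{3.5}$$

It remains to show that most blocks are light. Let $q_i(\tau)$ be the probability of $\tau$ given $(U_{\le i},\mathbf V)$. For the actual transcript,
$$q_i(\tau)=f_\tau(U_i),\qquad q_{i-1}(\tau)=\int f_\tau(U)\,w(V_i^*U)\,dU\le4^dm_\tau.$$
Put $J_i=\ln(q_i(\tau)/q_{i-1}(\tau))$. If $f_\tau(U_i)>e^Km_\tau$, then $J_i>K-d\ln4\ge K/2$.

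The sum $\sum_i\mathbb EJ_i$ telescopes to the conditional entropy of $\tau$ given $\mathbf V$, which is at most $T\ln2$. Furthermore, $\mathbb Ee^{-J_i}\le1$, so the negative part of $J_i$ has expectation at most $1$. Markov's inequality now gives
$$\sum_i\mathbb P\big(f_\tau(U_i)>e^Km_\tau\big)\le2(T+\ell)/K.$$
Conditioning instead on $(\mathbf U,V_{\ge i})$, with $i$ decreasing, gives the same bound for $g_\tau$. Together with (3.5) and $|\sigma_ih_i|\le1$, this proves the lemma. ∎

*Proof of Theorem 3.3.* For the upper bound, apply Algorithm 3.1 with
$$A=B=I,\qquad C=\{z:M_1z=b_1\},\qquad Q=\{z:M_2z=b_2\},\tag{3.6}$$
and $N=\lceil20\kappa\rceil$. Then $\|\bar x-z^*\|\le\kappa\|M_2(\bar x-\bar y)\|\le1/4$.

For the lower bound, consider a protocol of cost $T$. We use only that its error is at most $3/10$ with probability at least $2/3$.

*Step 1: improving the accuracy.* Suppose both parties know a point $z$ and a number $r$ with $\|z^*-z\|\le r$. Initially $z=0$ and $r=1$. The system with matrix $M$ and right-hand side $(b-Mz)/r$ is admissible, and each party can form its own part of it.

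Run the protocol on this system $t$ times. Except with probability $e^{-t/18}$, more than half of the outputs are within $3/10$ of its solution. Alice chooses an output that is within $3/5$ of more than half of the outputs. It is then within $9/10$ of the solution. She sends the nearest point of a fixed $1/20$-net of the ball of radius $2$, using $O(n)$ bits. The parties obtain a new $z$, with $r$ replaced by $19r/20$.

Put $\eta=2^{-21}$ and $\gamma=2^{-12}$. A constant number of such steps, with constant $t$, gives a protocol of cost $T'=O(T+n)$. Its error is at most $\gamma\eta$, except with probability $\eta/2$.

*Step 2: the hard system.* Let $d$ be the largest multiple of $4$ not exceeding $\min\{n/4,\kappa/6\}$, and let $\ell=\lfloor n/(4d)\rfloor$. For large $n_0$, we have $d\ge2^{31}$, $d=\Omega(\min\{n,\kappa\})$ and $\ell d\ge n/8$.

Draw $(U_i,V_i)$ as in Lemma 3.7. The unknowns are $u_i,v_i\in\mathbb C^d$, and the equations are
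$$\text{Alice: }\ U_iu_i-v_i=0,\qquad\text{Bob: }\ u_i-\rho V_i^*v_i=\gamma\sqrt{(1-\rho^2)/\ell}\;e,\qquad1\le i\le\ell.\tag{3.7}$$
Each diagonal block of the coefficient matrix has norm at most $2$. For a general right-hand side $(b',b'')$, its solution is
$$u_i=(I-\rho V_i^*U_i)^{-1}(b''-\rho V_i^*b'),\qquad v_i=U_iu_i-b'.$$
So the inverse has norm at most $2d+1\le3d$.

Divide (3.7) by $2$, separate real and imaginary parts, and add $n-4\ell d$ new unknowns with the equations $z_j=0$. Distribute the new equations so that Alice has $\lfloor n/2\rfloor$ equations in all. The resulting matrix satisfies $\|M\|\le1$ and $\|M^{-1}\|\le6d\le\kappa$.

With $X_i=X(V_i^*U_i)$, the solution obeys
$$\|u_i^*\|^2=\|v_i^*\|^2=\gamma^2X_i/\ell.$$
By Lemma 3.6(b), $\mathbb E\|z^*\|^2\le4\gamma^2=\eta/2$. Thus the system is admissible except with probability $\eta/2$. Fixing the random bits suitably, we obtain a deterministic protocol of cost $T'$ whose output $\hat u=(\hat u_i)$ satisfies
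$$\mathbb P\big(\|\hat u-u^*\|\le\gamma\eta\big)\ge1-\eta.\tag{3.8}$$

*Step 3: the correlation.* Put $L=2^{12}$ and $h_i=L^{-1}\min\{\ell\|\hat u_i\|^2/\gamma^2,\,L\}$. The function $t\mapsto\min\{t^2,L\}$ is $2\sqrt L$-Lipschitz. On the event in (3.8), the Cauchy–Schwarz inequality therefore gives
$$\frac1\ell\sum_i\big|Lh_i-\min\{X_i,L\}\big|\le\frac{2\sqrt L}\gamma\|\hat u-u^*\|\le2\sqrt L\,\eta.$$
Off this event, the left side is at most $L$. By Lemma 3.6(b), $\mathbb E\sigma_iX_i\le-1/64$ and $\mathbb E\max\{X_i-L,0\}\le16/L$. Hence
$$\frac L\ell\sum_i|\mathbb E\,\sigma_ih_i|\ge\frac1{64}-\frac{16}L-2\sqrt L\,\eta-L\eta\ge\frac1{128}.$$
Lemma 3.7 now implies
$$2^{-19}\le e^{-2^{-11}d}+4(T'/\ell+1)/K.$$
It follows that $T'=\Omega(\ell d^2)=\Omega(nd)$. Since $T'=O(T+n)$, we conclude that $T=\Omega(nd)$ once $n_0$ is large enough. ∎

We return to problem (1.1).

**Theorem 3.8.** Let $n\ge n_0$ and $0<\varepsilon\le1/(12n_0)$.

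(a) If $\varepsilon\ge1/n$, then $\mathsf S(n,\varepsilon)=\Theta(n/\varepsilon)$.

(b) If $\varepsilon<1/n$, then $\mathsf S(n,\varepsilon)=\Omega(n^2)$ and $\mathsf S(n,\varepsilon)=O(n^2\log^2(1/\varepsilon))$.

The lower bounds already hold when $A=B=I$ and $C,Q$ are affine subspaces. The upper bounds are attained by deterministic protocols with $x\in C$ and $y\in Q$.

*Proof.* Put $\kappa=1/(12\varepsilon)$. Given an admissible linear system, form the instance (3.6). An $\varepsilon$-solution $(x,y)$ satisfies $\|M_1x-b_1\|\le\varepsilon$ and $\|M_2x-b_2\|\le2\varepsilon$. Hence $\|x-z^*\|\le3\kappa\varepsilon=1/4$, and $\mathsf S(n,\varepsilon)\ge\mathsf L(n,\kappa)$. Theorem 3.3 gives both lower bounds. Theorem 3.2 gives the upper bound in (a).

For the upper bound in (b), we use the center of gravity method, as in [20]. Let $D_1$ and $D_2$ be the images under $A$ and $B$ of the parts of $C$ and $Q$ in the unit balls. They are compact convex sets containing $p^*=Ax^*$.

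The parties maintain a convex body containing the ball $\{p:\|p-p^*\|\le\varepsilon/8\}$, starting with the ball of radius $2$ about the origin. Let $g$ be its centroid. If $g$ is within $\varepsilon/2$ of both $D_1$ and $D_2$, the parties output preimages of the nearest points.

Otherwise, one party has a unit vector $\xi$ with $\langle\xi,g-p\rangle>\varepsilon/2$ for all $p$ in its set. It sends a unit vector $\xi'$ with $\|\xi'-\xi\|\le\varepsilon/12$, using $O(n\log(1/\varepsilon))$ bits. Since $\|g-p^*\|\le3$, the half-space $\{p:\langle\xi',g-p\rangle\ge0\}$ still contains the small ball. By Grünbaum's theorem [13], intersecting with it multiplies the volume by at most $1-1/e$. So there are $O(n\log(1/\varepsilon))$ steps. ∎

**Remark 3.9.** The lower bound in Theorem 3.3 does not rely on infinite precision. For $\kappa\le n$, let the parties round the entries of $(0.9M,\,0.81b)$ to multiples of $n^{-4}$. For large $n$, the rounded system is admissible with parameter $2\kappa$, and its solution is within $O(n^{-2})$ of $0.9z^*$. Solving it to accuracy $1/4$ locates $z^*$ within $3/10$, which is all that the proof uses. So the bound holds, with different constants, for entries of $O(\log n)$ bits.

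## 4. Examples

We give two consequences of Theorem 3.3 for other models of computation.

**Example 4.1** (Distributed smooth convex optimization). Let Alice and Bob hold convex functions $f_1$ and $f_2$ on $\mathbb R^n$ with $1$-Lipschitz gradients. Suppose that $f_1+f_2$ has a minimizer in the unit ball. For large $n$ and small $\delta$, every randomized protocol that minimizes the sum to within $\delta$ has cost
$$\Omega\big(n\min\{n,\delta^{-1/2}\}\big).$$
Indeed, take $f_j(z)=\frac12\|M_jz-b_j\|^2$ and $\kappa=(32\delta)^{-1/2}$. A $\delta$-minimizer lies within $\kappa\sqrt{2\delta}=1/4$ of $z^*$.

In particular, if $n\ge\delta^{-1/2}$ and each round carries at most $n\beta$ bits, then $\Omega(\delta^{-1/2}/\beta)$ rounds are necessary. In the model of Arjevani and Shamir [2], $\beta$ is polylogarithmic. For smooth convex functions, this answers their question on assumption-free multi-round bounds up to that factor, since accelerated gradient descent needs $O(\delta^{-1/2})$ rounds.

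**Example 4.2** (Streaming linear systems). Consider a randomized algorithm that reads the equations of an admissible system in $p$ passes, using $s$ bits of memory. Suppose that, with probability at least $2/3$, it outputs from its final state a point within $1/4$ of the solution. Alice and Bob can simulate it by exchanging the memory state $2p$ times. Therefore
$$ps=\Omega\big(n\min\{n,\kappa\}\big)\qquad(n,\kappa\ge n_0).$$
At condition number $n$, an algorithm with $n\operatorname{polylog}n$ bits of memory needs $n/\operatorname{polylog}n$ passes.

Two questions remain. We have not closed the logarithmic gap in Theorem 3.8(b). Also, Theorem 3.3 concerns constant accuracy, and we do not determine the dependence on higher accuracy at fixed $\kappa$.
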